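# The Cost of Discovering Local Homomorphisms in Deterministic Game-Tree Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a planner can gain, in the worst case, from a local homomorphism that it must discover from its own trajectories. The setting is a deterministic game tree with fixed branching factors and $N$ terminal payoffs. An unknown homomorphism preserves action labels and has $W$ classes per layer. If it is exact and both players have equally many actions, deterministic planners need $\sqrt{WN}$ trajectories to find the winner, up to a logarithmic factor. For randomized planners we find the exact exponent, which on binary trees gives roughly $\min\{W^{0.337}\sqrt N,\ N^{0.754}\}$. The same formulas show that a single agent gains nothing. For $W\le N^{1/7}$, we give an algorithm that attains the deterministic bound in nearly matching time. It also accepts approximate homomorphisms, whose error it amplifies by logarithmic factors.

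**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Algorithms, Theory

**Keywords:** Abstraction; Planning; Game trees; Query complexity

## 1. INTRODUCTION

A planner that knows which states are equivalent can solve a small abstract problem in place of a large one [1]. Jiang, Singh and Lewis [2] proposed doing without this knowledge. Their version of UCT [3] uses its own trajectories to find an approximate homomorphism of the *local*, layered problem rooted at the current state. It improved play in Othello and led to further methods of this kind [4]. Their theorem, however, bounds only the harm done by abstraction, and it requires a number of trajectories that is a tower of exponentials in the depth. Other guarantees take the abstraction, or a list of candidates, as input [5, 6].

They left open how useful a discovered abstraction can be. The obstacle is that checking the equivalence of two states seems to cost as much as solving both. In games this obstacle can be overcome, because a solution is much cheaper to check than to find.

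We obtain four results for deterministic games with fixed branching factors and terminal payoffs. In the first three, homomorphisms preserve action labels.

1) We find the exponent of the number of trajectories needed under a hidden exact homomorphism, at every polynomial width, for both deterministic and randomized planners (Theorem 1).

2) For widths up to $N^{1/7}$, we give a fast algorithm that attains the deterministic bound and tolerates approximation. It checks every merge, so its answer is valid even when no small homomorphism exists (Theorem 2).

3) With unrestricted computation, a planner can match the loss guarantee of a known approximate homomorphism at every width (Theorem 4). This yields a worst-case form of the observation in [2] that smaller budgets call for coarser abstractions.

4) The worst-case gain disappears if there is no opponent. It also disappears if the homomorphism may permute actions freely.

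Without abstraction, deterministic search must read all $N$ leaves in the worst case, although for equal players a proof of the outcome has only about $\sqrt N$ leaves [7]. Saks and Wigderson [8] and Santha [9] determined the randomized complexity. Theorem 1 interpolates between the proof size and these worst-case bounds.

Our methods have several antecedents. Replaying the proof of a similar position is Kawano's heuristic [10], which has also been used to check table entries [11]. Partition search [12] and learning-based QBF solving [13] generalize across positions in other ways. Separating states by counterexamples is due to Angluin [14], and a bound of $\mathrm{poly}(W,\log N)$ times the proof size can be assembled from her method in the exact case. Section 4 adapts the halving method [15, 16]. Our contributions are the optimal dependence on $W$, the efficient treatment of approximation, and the matching lower bounds.

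### 1.1 Preliminaries: games, homomorphisms and certificates

A game lasts $H$ rounds. In each round Max picks one of $K\ge2$ actions, and then Min picks one of $B$ actions, where $1\le B\le K$. The case $B=1$ is a deterministic MDP. A *position* is a sequence of actions, and a *layer* consists of all positions of one length. A position has *depth* $d$ if it completes $d$ rounds. Each of the $N=(KB)^H$ leaves $x$ has a payoff $f(x)\in[0,1]$, and $V(s)$ denotes the minimax value of $s$.

A planner learns about $f$ through *evaluations*. Each is one trajectory from the root and reveals one payoff. Different positions are different ground states, so a transposition table has nothing to merge. Constants in asymptotic notation may depend on $K$.

**Homomorphisms.** A local $\epsilon$-homomorphism of width $W$ maps each layer to at most $W$ classes. The map $h$ and some abstract payoff $\tilde f$ must satisfy

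$$h(s)=h(s')\ \Rightarrow\ h(sa)=h(s'a)\ \text{ for all actions } a,\qquad |f(x)-\tilde f(h(x))|\le\epsilon\ \text{ for all leaves } x.$$

This is the definition of [2] for deterministic transitions and terminal rewards, with $\epsilon_R=\epsilon$ and $\epsilon_T<1$. The homomorphism is *exact* if $\epsilon=0$. Let $\epsilon_W$ be the least error attainable at width $W$. We write $\tilde f(p,x)$ for the abstract payoff reached from class $p$ by the continuation $x$.

**Certificates.** We identify a strategy with the set of continuations that it allows. A *certificate* at a position $s$ of depth $d$ is a Max strategy $\sigma$ together with a Min strategy $\tau$. It proves

$$\min_{x\in\sigma}f(sx)\ \le\ V(s)\ \le\ \max_{x\in\tau}f(sx).$$

The difference between the two bounds is its *gap*, which bounds the loss of either strategy. Lifting the solution of a known abstract game gives gap at most $2\epsilon$.

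A certificate can be *replayed* at any position of the same depth by evaluating its continuations there. A replay costs at most $B^{H-d}+K^{H-d}\le 2K^{H-d}$ evaluations.

Certificates can also be *assembled*. Suppose all descendants of $s$ at some depth have certificates of gap at most $g$. Down to that depth, let Max play minimax on the lower bounds and Min play minimax on the upper bounds. The two minimax values differ by at most $g$, so we obtain a certificate of gap at most $g$ at $s$.

**Two exponents.** A win/lose game is a tree of NAND gates with arities $K,B,K,B,\ldots$. Randomized alpha-beta visits the children of a gate in random order and stops at the first 0. If children of values 0 and 1 have expected costs at most $c_0$ and $c_1$, the corresponding bounds for a gate of arity $a$ are

$$G_a\begin{pmatrix}c_0\\c_1\end{pmatrix},\qquad G_a=\begin{pmatrix}0&a\\1&(a-1)/2\end{pmatrix}.$$

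Let $\Lambda$ be the spectral radius of $G_KG_B$. Then $j$ rounds cost $O(\Lambda^j)$ in expectation. Define

$$\beta=\frac{\log K}{\log KB},\qquad \alpha=\frac{\log\Lambda}{\log KB}.$$

We have $\frac12\le\beta\le\alpha\le1$. A replay at the root costs $O(N^\beta)$, and randomized alpha-beta costs $O(N^\alpha)$.

## 2. HIDDEN ABSTRACTIONS HELP GAME SEARCH

Consider all win/lose games that have an exact local homomorphism of width $W$. Let $Q_{\rm det}$ be the least worst-case number of evaluations with which a deterministic planner finds the winner, without being told the homomorphism. Define $Q_{\rm rand}$ likewise for randomized planners that are correct with probability at least $2/3$.

**Theorem 1 (Main Result).** *Fix $K\ge2$ and $1\le B\le K$. For $3\le W\le N$,*

$$\Omega\big(W^{1-\beta}N^\beta\big)\ \le\ Q_{\rm det}\ \le\ O\big(H\,W^{1-\beta}N^\beta\big).$$

*For fixed $w\in(0,1]$ and $W=\lceil N^w\rceil$, as $H\to\infty$,*

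$$Q_{\rm rand}=N^{\,\beta+(1-\beta/\alpha)\min\{w,\alpha\}+o(1)}.$$

Table 1 lists some special cases. Both formulas say that each abstract class costs one replay, made at the depth where ordinary search first has to solve $W$ positions.

**Table 1:** Worst-case evaluations, up to $N^{o(1)}$ factors and with rounded exponents.

| Setting | Arbitrary game | Hidden width $W$ |
|---|---|---|
| $B=K$, deterministic planner | $N$ | $\sqrt{WN}$ |
| $B=K=2$, randomized planner | $N^{0.754}$ | $\min\{W^{0.337}\sqrt N,\ N^{0.754}\}$ |
| $B=1$, either planner | $N$ | $N$ |

We begin with the fast algorithm. Section 4 proves the upper bounds of Theorem 1 and its deterministic lower bound. Section 5 proves the randomized lower bound.

## 3. LOCAL APPROXIMATE HOMOMORPHISMS FROM FAILED REPLAYS

The backward-induction algorithm of [2] merges a state with any stored representative that is close enough, which requires a model of everything below both states. We remove this requirement in three steps.

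**Step 1: Guess a merge.** We compare positions only on a short list of continuations, called *tests*.

**Step 2: Check it.** We replay the representative's certificate at the new position. A failed replay supplies a new test.

**Step 3: Merge at few depths.** Errors accumulate once per depth at which we merge, so we use only logarithmically many depths. Let $j$ be the least integer with $(KB)^j\ge W$. Set $d_0=0$, $d_1=j$ and

$$d_{i+1}=\min\Big\{H,\ d_i+1+\min\big\{\lfloor (d_i-j)/2\rfloor,\lfloor H/7\rfloor\big\}\Big\},$$

ending with $d_k=H$. The quantity $d_i-j+1$ grows by a factor of at least $3/2$ until one of the caps applies, and then at most seven steps remain. Hence $k=O(\log 2H)$.

---

**Algorithm 1** Search with checked merges. Input parameters: $(W,\epsilon)$. Let $\Delta=8\epsilon\lceil\log_2W\rceil$. The tables $T_i$ and test lists $X_i$ start empty. Call Solve(root, 0).

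Solve$(s,i)$, for $s$ at depth $d_i$:

1. If $i=k$, evaluate $s$ and return its trivial certificate.
2. While some $(u,\sigma,\tau)\in T_i$ has $|f(sx)-f(ux)|\le2\epsilon$ for all $x\in X_i$:
   - Replay $(\sigma,\tau)$ at $s$.
   - If $|f(sx)-f(ux)|\le\Delta$ for all $x\in\sigma\cup\tau$, return $(\sigma,\tau)$.
   - Otherwise add one violating $x$ to $X_i$.
3. Call Solve$(s',i+1)$ for every descendant $s'$ of $s$ at depth $d_{i+1}$.
4. Assemble a certificate $(\sigma,\tau)$ at $s$. Store $(s,\sigma,\tau)$ and its payoffs in $T_i$, and return it.

---

**Theorem 2.** *Let $2\le W\le N^{1/7}$ and $\epsilon\ge0$. On every game, Algorithm 1 returns a root certificate with gap $O(\epsilon\log W\log 2H)$. If $\epsilon_W\le\epsilon$, it uses $O(W^{1-\beta}N^\beta)$ evaluations and $O(HW^{1-\beta}N^\beta)$ time, with unit-cost arithmetic.*

Approximate agreement is not transitive, so one might expect a failed replay for every pair of classes. The next lemma excludes this by the girth argument used for graph spanners [17].

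**Lemma 3.** *If $\epsilon_W\le\epsilon$, then $|T_i|\le W$ and $|X_i|\le2W$ throughout the run.*

*Proof.* Two positions in one class agree within $2\epsilon$ on every continuation. So a position whose class is already stored never reaches line 3, and $|T_i|\le W$.

Form a multigraph on the classes at depth $d_i$. Whenever a replay of $u$'s certificate at $s$ adds a test $x$, join $p=h(s)$ to $q=h(u)$. Then

$$|\tilde f(p,x)-\tilde f(q,x)|>\Delta-2\epsilon,$$

whereas $p$ and $q$ differ by at most $4\epsilon$ on every earlier test.

Let $\ell=\lceil\log_2W\rceil$. Suppose there is a cycle of length $c\le2\ell$, allowing loops and parallel edges. Take its earliest edge and that edge's test $x$. Along each other edge, $\tilde f(\cdot,x)$ changes by at most $4\epsilon$. Thus $\Delta-2\epsilon<4\epsilon(c-1)\le\Delta-4\epsilon$, which is impossible.

If there were more than $2W$ edges, repeatedly deleting vertices of degree at most 2 would leave a nonempty graph of minimum degree at least 3. Having no cycle of length at most $2\ell$, it would contain at least $1+3(2^\ell-1)>W$ vertices within distance $\ell$ of any vertex. This is a contradiction. ∎

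*Proof of Theorem 2.* Each failed replay disqualifies $u$ for $s$, so the loop terminates. Assembly does not increase the largest gap, and borrowing a certificate increases its gap by at most $2\Delta$. The root gap is therefore at most $2k\Delta$.

Now assume $\epsilon_W\le\epsilon$. For $i\ge1$, let $n_i$ be the number of calls at depth $d_i$, and put $e_i=d_i-j$. We have $n_1\le KBW$. By Lemma 3, $n_{i+1}\le W(KB)^{e_{i+1}-e_i}$. Since $B\le K$ and $e_{i+1}-e_i\le1+e_i/2$,

$$n_{i+1}K^{-e_{i+1}}\le WK^{e_{i+1}-2e_i}\le WK^{1-e_i/2}.$$

There are at most $n_i+2W$ replays at depth $d_i$. The $e_i$ are distinct nonnegative integers, so replays and leaf calls cost at most

$$\sum_{i\ge1}2(n_i+2W)K^{H-d_i}=O(WK^{H-j})=O(W^{1-\beta}N^\beta).$$

The same sum bounds the total size of the certificates handled during assembly.

It remains to count the tests. Each call needs at most $2W$ test evaluations, including those made after its position is stored. It needs $O(W^2)$ comparisons if the list of matching entries is updated incrementally. Also $n_i=O(WN^{1/7})$. Since $W\le N^{1/7}$, the tests take $O(kW^2N^{1/7})=O(\sqrt{WN})$ evaluations and $O(kW^3N^{1/7})=O(H\sqrt{WN})$ comparisons. Finally, $\sqrt{WN}\le W^{1-\beta}N^\beta$, and writing out a continuation takes $O(H)$ time. ∎

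**Parameter selection.** The error need not be known. Try $\epsilon=1,\frac12,\frac14,\ldots$ down to a target $\eta$, stop each run at the bounds of Theorem 2, and keep the best certificate. The gap is then $O((\epsilon_W+\eta)\log W\log 2H)$, and the cost grows by a factor $O(\log(1/\eta))$.

**Monte-Carlo payoffs.** Suppose evaluations return independent rollouts in $[0,1]$ with mean $f(x)$. Use instead a stored average of $O(\eta^{-2}\log(N/\delta))$ rollouts, drawn when first needed. By Hoeffding's inequality, with probability $1-\delta$ this defines a game within $\eta$ of $f$ at every leaf. Then $\epsilon_W$ changes by at most $\eta$, and each gap by at most $2\eta$.

## 4. A TRADEOFF: THE BUDGET SETS THE USABLE WIDTH

If only evaluations are counted, we can drop both the restriction on $W$ and the amplification of error.

**Theorem 4.** *Let $W\ge2$, $0<\eta\le\frac12$ and $L=HW\log_2W+W\log_2(1/\eta)$. There is a deterministic planner, with no bound on its running time, that is given $W$ and $\eta$ and returns on every game a root certificate with gap at most $2\epsilon_W+\eta$. It uses $O(L^{1-\beta}N^\beta\log(1/\eta))$ evaluations.*

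**Lemma 5.** *Let $\mathcal G$ be a finite set of payoff functions and let $\theta\ge0$. There is a deterministic procedure that receives $n$ positions of depth $j$, one at a time, and uses at most $2(n+\log_2|\mathcal G|+1)K^{H-j}$ evaluations. It either returns a certificate of gap at most $2\theta$ for each position, or correctly reports that no $g\in\mathcal G$ has $\|f-g\|_\infty\le\theta$.*

*Proof.* Maintain a set of surviving functions, initially $\mathcal G$, and let $\bar g$ be their pointwise median. Given $s$, compute a certificate at $s$ with gap zero for $\bar g$, and replay it. If $|f-\bar g|\le\theta$ on all replayed leaves, return it.

Otherwise choose a leaf $x$ with $|f(x)-\bar g(x)|>\theta$, delete every $g$ with $|f(x)-g(x)|>\theta$, and try again. This deletes at least half of the survivors, so it happens at most $\log_2|\mathcal G|+1$ times in all. If no function survives, report failure. ∎

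*Proof of Theorem 4.* Let $\mathcal G$ consist of the games with an exact width-$W$ homomorphism and payoffs on a grid of $O(1/\eta)$ points in $[0,1]$. Choose the grid so that rounding costs at most $\eta/4$. Each of the $2H$ layers has at most $W^{KW}$ transition tables, so $\log|\mathcal G|=O(L)$. Some member is within $\epsilon_W+\eta/4$ of $f$.

If $L>N$, read every leaf. Otherwise take the least $j$ with $(KB)^j\ge L$, apply Lemma 5 to all positions of depth $j$, and assemble. This costs $O(LK^{H-j})=O(L^{1-\beta}N^\beta)$.

The run succeeds for $\theta=1$, and it can fail only if $\theta<\epsilon_W+\eta/4$. Bisection to precision $\eta/4$ therefore finds a successful $\theta\le\epsilon_W+\eta/2$. ∎

*Proof of the upper bounds in Theorem 1.* Use $\theta=0$ and payoffs in $\{0,1\}$, so that we may take $L=HW\log_2W=O(H^2W)$. Since $1-\beta\le\frac12$, the preceding argument gives the bound on $Q_{\rm det}$.

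Randomized alpha-beta alone has expected cost $O(N^\alpha)$. If $L\le N^\alpha$, take instead the least $j$ with $\Lambda^j\ge L$. Run randomized alpha-beta on the first $j$ rounds, obtaining exact values at depth $j$ from Lemma 5. It requests $O(L)$ values in expectation, at total expected cost

$$O(LK^{H-j})=O(L^{1-\beta/\alpha}N^\beta).$$

Stopping at three times the bound on expected cost gives the bound on $Q_{\rm rand}$. ∎

**Needle games.** An *OR stage* of $r$ rounds works as follows. If Min ever deviates from action 1, play enters a sink in which every payoff is 1. Otherwise Max's actions select one of $K^r$ *exits*. The value is the OR of the exit values. A *needle game* is an OR stage whose exits are leaves, at most one of which has payoff 1. That leaf is the *needle*.

**Lemma 6.** *For $3\le W\le N$, we have $Q_{\rm det}=\Omega(W^{1-\beta}N^\beta)$.*

*Proof.* Take the largest $j$ such that $n=(KB)^j\le W-2$. Put a needle game below each of the $n$ positions at depth $j$. Every later layer needs one class for the sink, at most $n$ for the paths to needles, and one for all other positions. So the width is at most $W$.

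An adversary can keep a read-once AND/OR formula undetermined until its last input is read. By induction, it gives each completed child except the last the value that does not decide its gate.

Within each needle game, answer 0 until its last exit is read, and let this adversary choose the last answer. An unfinished needle game can still take either value. The planner must therefore read all $nK^{H-j}=n^{1-\beta}N^\beta$ exits, and $n=\Omega(W)$. ∎

**Summary.** Let $B=K$, and give a deterministic planner $n$ evaluations. By Theorem 4 it can match, within $\eta$, the guarantee of every homomorphism of width up to $n^2/N$ divided by logarithmic factors. By Lemma 6, even an exact homomorphism can be useless to it when the width exceeds $n^2/N$ by a constant factor. Between budgets $\sqrt N$ and $N$, the usable width thus grows as the square of the budget.

## 5. BOUNDING RANDOMIZED PLANNERS

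**Notation & Objective of Analysis:** We prove the lower bound on $Q_{\rm rand}$. For $B=1$, a single needle game forces $N/3$ evaluations. Since $Q_{\rm rand}$ is nondecreasing in $W$, we may assume $B\ge2$ and $w\le\alpha$.

The games of Lemma 6 are too easy, because randomized alpha-beta solves only about $W^\alpha$ of their needle games. We need a top part with about $W^{1/\alpha}$ positions but only $W$ classes. Its positions must share subgames, so solving one subgame leaks information throughout the tree. We show that this information is too scattered to be useful.

Fix an integer $D\ge1$. In this section constants may depend on $D$, and $H$ is sufficiently large. Set

$$m=\Big\lfloor\frac{wH}{\alpha D+5}\Big\rfloor,\qquad r=\lfloor m/D\rfloor,\qquad t=3D,$$

$$M=(KB)^m,\quad R=K^r,\quad U=MR,\quad P=\lceil\Lambda^{mD}\rceil U,\quad C=K^{H-D(m+r)}.$$

Note that $D(m+r)\le(D+1)m\le H$.

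**Marked inputs.** Consider the NAND tree of $m$ rounds, and call its $M$ leaves *tips*. Label its root $*$. Each gate independently picks a uniformly random *special* child. This child gets label $*$, 0 or 1 when the gate has label $*$, 1 or 0, respectively. All other children get label 1.

The resulting tip labels $y$ form a *marked input*. Exactly one tip is starred, and it is uniformly distributed. Replacing the star by a bit $b$ gives the root value $b$. These are the hard inputs of [8], in the sabotaged form of [18].

**Blocks.** A *block* is this tree with an OR stage of $r$ rounds below each tip, so it has $U$ exits. Its *secret* is a marked input, together with an independent, uniformly random *live* exit below each tip. A live exit carries the label of its tip, and every other exit carries 0. *Reading* an exit reveals its label and whether it is live. We count only distinct reads.

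**The game.** Levels $0,1,\ldots,D$ each have $P$ nodes, all with independent secrets. The secret of a level-0 node is a uniformly random needle position among $C$ exits. Every higher node is a block. A public wiring, chosen in Lemma 10, joins its $U$ exits to $U$ distinct *children* on the level below.

For each node $z$ and bit $b$ we define a game $\mathcal M(z,b)$. On level 0 it is the needle game with $z$'s needle present if $b=1$ and absent if $b=0$. On a higher level, play passes through the block $z$. An exit wired to $z'$ leads to $\mathcal M(z',b')$, where $b'$ is the exit's label with $*$ replaced by $b$. By induction, $\mathcal M(z,b)$ has value $b$.

The hard game is $\mathcal M(z,b)$ for a fixed *root block* $z$ on level $D$. Inside blocks, classify each position by its node, its bit and its place in the block, with one more class for the sink. In the needle games, $P+2$ classes per layer suffice. This is an exact homomorphism. Since $U\le(KB)^{2m}$, its width is at most

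$$2PU+1\le5(KB)^{m(\alpha D+4)}\le N^w.$$

The proof uses four lemmas. The first is a form of the Saks–Wigderson bound.

**Lemma 7.** *A procedure that reads $Z$ tips of a marked input finds the star with probability $O(\mathbb E[Z]/\Lambda^m)$.*

*Proof.* Charge prices $c_0,c_1,c_*$ for reading the three labels, all initially 1. We remove the lowest layer of gates, of arity $a$, by simulation. For each gate draw $J$ uniformly from $\{1,\ldots,a\}$, and declare the $J$-th child read to be special. Only that answer requires reading the gate's own label. The answers have the correct distribution, and the star is found only if the starred gate is read.

Fix the gate labels and all randomness except the $J$ of one gate. Let $\nu$ be the number of its children that would be read if all their answers were 1. The gate itself is read with probability $\nu/a$.

If its label is 0, the original procedure pays $\nu c_1$. Otherwise it pays for the special child with probability $\nu/a$. It also pays for at least $\min\{J-1,\nu\}\ge(J-1)\nu/a$ other children. So the expected cost does not increase if gates are priced at

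$$c_0'=ac_1,\qquad c_1'=c_0+\tfrac{a-1}2c_1,\qquad c_*'=c_*+\tfrac{a-1}2c_1.$$

Repeat this up to the root. The first two prices evolve by $G_a$, and $G_KG_B$ has positive entries. Hence the final price of the starred root is $\Omega(\Lambda^m)$. ∎

**Lemma 8.** *Any assignment of bits to at most $t$ tips agrees with $y$ with probability either 0 or at least $\delta_0=\frac12(2K)^{-3t}$.*

*Proof.* Let $y^0$ be $y$ with the star replaced by 0. It is generated by the same labeling rule, started from root label 0. Given $y^0$, the special children of gates labeled 0 are still independent and uniform. The star is therefore uniform among $K^m$ tips, and it avoids the assigned tips with probability at least $\frac12$. So it suffices to show that an assignment possible for $y^0$ has probability at least $(2K)^{-3t}$.

Along a downward path, the labels that generate $y^0$ form a Markov chain. A 0 is followed by 1, and a 1 at a gate of arity $a$ is followed by 0 with probability $1/a$. Every nonzero one-step probability is at least $1/K$. Every two-step probability, and hence every longer one, is at least $1/(2K)$.

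The paths to the assigned tips form a tree with fewer than $t$ branching gates and at most $2t$ unbranched segments. Fix one labeling consistent with the assignment. Working downward, require agreement with it at the end of each segment and on the children of each branching gate. There are at most $3t$ requirements, each of conditional probability at least $1/(2K)$. ∎

Given a threshold $\rho$, call a block *lucky* if its first $\rho$ reads include the star or more than $t$ live exits. Call it *earned* if its star is found and it is not lucky. The next lemma says that luck is very rare, and that without luck a few free reads give no real head start.

**Lemma 9.** *Let $1\le\rho=O(m)$. For any procedure that reads $Z$ exits of a block,*

$$\mathbb P(\text{lucky})\le\frac{2^{t+2}\rho}{U},\qquad \mathbb P(\text{earned})\le c\,\Lambda^{-m}\,\mathbb E\big[Z\,\mathbf 1\{Z>\rho\}\big],$$

*where $c$ does not depend on $m$.*

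*Proof.* By conditioning on its coins, we may assume the procedure is deterministic. Each of the first $\rho$ reads is live with conditional probability at most $1/(R-\rho)\le2/R$. So more than $t$ of them are live with probability at most $(2\rho/R)^{t+1}$. This is at most $\rho/U$ for large $m$, because $R^{t+1}/U\ge K^{m-3D}$.

The event that at least one of these reads is live depends only on the live locations, and has probability at most $2\rho/R$. Fix those locations, so that the procedure becomes a deterministic reader of $y$. Until it sees the star, its first $t$ tip reads follow a binary decision tree with fewer than $2^t$ nodes. They include the star with probability at most $2^t/M$. Hence

$$\mathbb P(\text{lucky})\le\frac\rho U+\frac{2\rho}R\cdot\frac{2^t}M\le\frac{2^{t+2}\rho}U.$$

For the second bound, again fix the live locations. Consider a possible history of the first $\rho$ reads that is not lucky and after which reading continues. The event $A$ that this history occurs specifies at most $t$ bits of $y$. By Lemma 8, $\mathbb E[Z\mathbf 1_A]\ge\mathbb P(A)\ge\delta_0$.

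Apply Lemma 7 to the procedure that checks those bits and runs the original procedure only if they match. This gives

$$\mathbb P(A\text{ and the star is found})\le O(\Lambda^{-m})\big(t+\mathbb E[Z\mathbf 1_A]\big)\le O(\Lambda^{-m})\,(1+t/\delta_0)\,\mathbb E[Z\mathbf 1_A].$$

The events $A$ are disjoint, imply $Z>\rho$, and cover every earned outcome. Sum over them and average over the live locations. ∎

**Lemma 10.** *Let $\kappa=\lceil3\log_2P\rceil$. There is a wiring between consecutive levels with the following property. Let $S$ be any set of at most $P/U$ lower nodes, and let $T$ be the set of blocks with at least $\kappa$ children in $S$. Then $|T|\le|S|$, and at most $\kappa|S|$ wires join $T$ to $S$.*

*Proof.* Give each block $U$ distinct random children. Fix $n$ blocks and $n$ lower nodes, where $1\le n\le P/U$. The probability that at least $\kappa n$ wires join them is at most

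$$\binom{Un}{\kappa n}\Big(\frac nP\Big)^{\kappa n}\le\Big(\frac e\kappa\Big)^{\kappa n}\le P^{-3n}.$$

There are at most $P^{2n}$ such pairs of sets, and $\sum_{n\ge1}P^{-n}<1$. So in some wiring every such pair is joined by fewer than $\kappa n$ wires.

The claim is trivial for empty $S$. Otherwise $T$ cannot contain $|S|$ blocks, since they would send at least $\kappa|S|$ wires into $S$. Enlarging $T$ to size $|S|$ gives the bound on wires. ∎

*Proof of the randomized lower bound in Theorem 1.* Consider a planner that uses at most $q$ evaluations and is correct with probability at least $2/3$.

**Step 1: Turn evaluations into reads.** A trajectory that enters the sink has known payoff. Any other trajectory passes through a publicly known sequence of nodes and exits, and we answer it from the bottom up. First read whether it ends at the needle position of its level-0 node. If it does not, the payoff is 0. Otherwise read its exits on levels $1,2,\ldots$ until a label other than $*$ appears, and return that label. If all the labels are stars, return $b$.

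Call a node *open* once its needle or star has been read. An exit is read only if its child is open. The answers do not depend on $b$ until the root block opens, so the root block must open with probability at least $1/3$. From now on fix $b=0$.

Let $F_0$ be the set of open nodes on level 0. A deterministic procedure that would read $\nu$ positions if all were misses finds a uniform needle with probability $\nu/C$. It makes at least $\nu/2$ reads on average. Applying this to each node, with all other randomness fixed, gives $\mathbb E|F_0|\le2q/C$.

Halt the simulation if $|F_0|$ reaches $P/U$. By Markov's inequality this has probability at most $2q/(C\Lambda^{mD})$. In the simulation with this stopping rule,

$$\mathbb P(\text{the root block opens})\ge\frac13-\frac{2q}{C\Lambda^{mD}}.\tag{1}$$

**Step 2: Luck is scattered.** On level $i\ge1$ use the threshold $\rho_i$, where $\rho_1=2\kappa$ and $\rho_{i+1}=2^{t+6}\rho_i$. All these thresholds are $O(m)$. No level-0 node counts as lucky.

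Put $p_i=2^{t+2}\rho_i/U$. We claim that any $\ell$ given blocks on level $i$ are all lucky with probability at most $p_i^\ell$. The argument is a standard one for direct products (see [19]). For each block, consider the largest conditional probability of being lucky that any continuation of its reads could achieve. Given the history, the secrets remain independent, and each read concerns one node. The product of these $\ell$ probabilities is therefore a supermartingale. It starts at no more than $p_i^\ell$ by Lemma 9, and it equals 1 when all the blocks are lucky. This proves the claim.

Take $\ell=\rho_{i+1}/2$, which is at least $\kappa$ and at least $2eUp_i$. The probability that some block on level $i+1$ has $\ell$ lucky children is at most

$$P\binom U\ell p_i^\ell\le P\,2^{-\ell}\le P^{-2}.$$

Thus, except with probability $D/P^2$, every block on every level $i$ has fewer than $\rho_i/2$ lucky children. Call this the *good event*.

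**Step 3: Earned blocks become rarer at each level.** For $i\ge1$, let $F_i$ be the set of earned blocks on level $i$. Let $Z_z$ be the number of reads in block $z$, and call $z$ *busy* if $Z_z>\rho_i$. Every earned block is busy.

Every read in a level-$i$ block corresponds to a distinct child that is lucky or belongs to $F_{i-1}$. On the good event, a busy block $z$ therefore has more than $Z_z/2>\kappa$ children in $F_{i-1}$. Induction with Lemma 10 gives

$$|F_i|\le|F_{i-1}|\le P/U,\qquad \sum_{z\text{ busy on level }i}Z_z\le2\kappa|F_{i-1}|.$$

Outside the good event the sum is at most $PU$. Apply Lemma 9 to each block, with the planner's coins and all other secrets fixed. Summing over the level yields

$$\mathbb E|F_i|\le c\,\Lambda^{-m}\big(2\kappa\,\mathbb E|F_{i-1}|+DU/P\big).$$

Both $\kappa\Lambda^{-m}$ and $U/P$ tend to zero, so

$$\mathbb E|F_D|\le(2c\kappa)^D\,\frac{2q}{C\Lambda^{mD}}+o(1).\tag{2}$$

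An open root block is either lucky, which has probability $o(1)$, or a member of $F_D$. Comparing (1) with (2) gives $q=\Omega(C\Lambda^{mD}/m^D)$. Hence

$$\liminf_{H\to\infty}\frac{\log Q_{\rm rand}}{\log N}\ \ge\ \beta+w\,\frac{\alpha D-\beta(D+1)}{\alpha D+5}.$$

This holds for every $D$, and the right side tends to $\beta+(1-\beta/\alpha)w$ as $D\to\infty$. ∎

**Action permutations.** The Othello variant of [2] lets each position permute its actions before it is matched. Under this weaker definition, a hidden homomorphism gives no worst-case gain. Take a marked input for all $H$ rounds, and replace its star by either bit. Positions in one layer with equal values have the same multiset of child values, so the values form a homomorphism of width 2 up to permutations. Yet a planner must find the star with probability $1/3$, which by Lemma 7 costs $\Omega(N^\alpha)$ evaluations.

## 6. CONCLUSION AND FUTURE WORK

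We showed that a local homomorphism can reduce the cost of searching a deterministic two-player game even when the planner has to discover it. For homomorphisms that preserve action labels, we gave: (1) the exact worst-case exponents for deterministic and randomized planners under exact homomorphisms; (2) a fast algorithm for widths up to $N^{1/7}$ that tolerates approximation; and (3) the relation between a deterministic planner's budget and the finest abstraction it can rely on.

Our planners are not UCT, and the results do not cover chance moves. It remains open whether the optimal evaluation counts can be matched in running time at all widths, and whether a fast algorithm can avoid the logarithmic amplification of error.
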